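# On distinguishing chaos from noise by the closed-loop Volterra method: a sharp entropy threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The closed-loop Volterra method forecasts a time series by polynomials in its past values, so its population performance depends only on joint moments. We ask which deterministic systems can have, in all orders, the joint moments of an independent sequence. If the marginal moments determine the marginal law, no nonconstant deterministic series can. For every indeterminate moment sequence we establish a threshold $0<h_*<\infty$. A system with Kolmogorov–Sinai entropy below $h_*$ has no observable with these joint moments. Every ergodic system with entropy above $h_*$ is isomorphic to a stationary recursion $Y_{t+1}=g(Y_t)$, with $g$ Borel, that has them. Such a series is predictable without error from one lag, yet no polynomial predictor improves on its mean. We give a variational formula for $h_*$ and evaluate it for a symmetric analogue of the lognormal family, where we also settle the critical case. An ergodic system has positive entropy exactly when it has a nonconstant observable, with all moments finite, whose level and square are both unpredictable by polynomials. The square cannot be omitted. Finally, every stationary signal with all moments finite, observed with independent additive noise from an indeterminate law, shares all its joint moments with a deterministic recursion.

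**Keywords:** Time series analysis; Volterra series; polyspectra; moment problem; entropy; deterministic chaos.

**MSC Classification:** 37A35, 37M10, 44A60, 62M20.

## 1 Introduction

An irregular time series may come from a random source or from a deterministic nonlinear system. The distinction matters for forecasting, because only in the second case can the prediction error be removed altogether.

Polynomial prediction is a classical way to study this question. Masani and Wiener (1959) developed nonlinear prediction of bounded stationary series from their joint moments. Barahona and Poon (1996) fed the output of a Volterra series back as its input, and tested for nonlinear determinism by comparing polynomial with linear autoregressions. Das, Movahedifar and Dickhaus (arXiv:2306.07007) proved that these closed-loop predictors approach the optimal risk under a marginal Carleman condition. They obtained consistent estimators under further moment and dependence conditions.

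Less is known when the Carleman condition fails. Remark 4.9 of Das et al. gives a Markov chain with lognormal marginal on which no polynomial improves on the mean. The calculation in their Appendix A shows that this chain has all the joint moments of an independent sequence. It is, however, nearly unpredictable by any method: the optimal predictor removes less than 4% of the variance. Carron (2011) constructed distinct random fields sharing all correlation functions with a lognormal field. Riechers and Crutchfield (2021) showed that flat power spectra can conceal complicated structure. Flaminio (1993) constructed zero-entropy processes that are $k$-wise independent for a prescribed finite $k$.

These examples leave open what the joint moments of *all* orders, or equivalently all polyspectra, reveal about the dynamics. Can a deterministic series have exactly the moments of independent noise, and which systems can be disguised in this way?

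We show that the answer is decided by entropy alone, except possibly at one critical value. Each indeterminate moment sequence has a threshold $h_*\in(0,\infty)$. No system below the threshold can imitate independent noise with these moments. Every ergodic system above it can, through one real observable that retains the whole system and obeys a first-order deterministic recursion (Theorem 4.2). Thus the Volterra method can miss the whole of the predictable variance. In the other direction, a nonconstant zero-entropy series with all moments finite always leaves a trace in polynomial forecasts of its level or its square (Theorem 4.1).

Theorem 4.2 is a moment-problem counterpart of the factor theorem of Sinai (1964). Its main new ingredient is a way of rounding a series that preserves infinitely many moment identities at arbitrarily small cost in entropy. We combine it with the theorems of Ornstein (1974) and Austin (2018). Two further ideas are borrowed. A random recursion can become deterministic when time is reversed; see Bartlett (1990). For bounded sequences, vanishing correlations of all orders exclude zero entropy, as in work on the Chowla conjecture (El Abdalaoui et al., 2017).

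Section 2 formulates the problem and lists the known results that we use. Section 3 introduces the rounding construction, and Section 4 presents the main results. Section 5 gives explicit examples, and Section 6 discusses limitations. Longer proofs are collected in the appendices.

### 1.1 Notation and conventions

Logarithms are natural and polynomials have real coefficients. We write $H$ for the Shannon entropy of a countably valued variable or of its law.

A *system* $S$ is an invertible measure-preserving transformation of a standard probability space, and $h(S)\in[0,\infty]$ is its Kolmogorov–Sinai entropy. An *observable* is a real Borel function $f$ on that space, identified with the stationary series $Y_t=f\circ S^t$, $t\in\mathbb Z$. It is *generating* if the $Y_t$ generate the whole sigma-field up to null sets, so that the series is isomorphic to $S$. It is *deterministic* if $Y_{t+1}=g(Y_t)$ almost surely for some Borel $g:\mathbb R\to\mathbb R$.

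The set of dyadic rationals is $\mathbb D$. For $d\in\mathbb D$, let $\ell(d)$ be the least integer $k\ge1$ such that $|d|\le k$ and $2^kd\in\mathbb Z$. Then
$$
\#\{d\in\mathbb D:\ell(d)\le k\}\le 8^k. \tag{1.1}
$$

## 2 Volterra prediction of deterministic systems

### 2.1 Problem formulation

Let $s=(s_k)_{k\ge0}$ be the moment sequence of a probability law on $\mathbb R$ with positive variance. Let $\mathcal M(s)$ be the set of laws with these moments, and define a linear functional on polynomials by $L(x^k)=s_k$. The sequence is *indeterminate* if $\mathcal M(s)$ has more than one element. Standard examples come from lognormal laws and from densities proportional to $\exp(-|x|^\beta)$ with $0<\beta<1$.

A stationary series with all moments finite is *$s$-white* if
$$
\mathbb E\prod_{t=1}^n p_t(Y_t)=\prod_{t=1}^nL(p_t) \tag{2.1}
$$
for every $n$ and all polynomials $p_1,\dots,p_n$. Its polyspectra are then flat in every order.

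Call $Y_0^k$ *polynomially unpredictable* if it is uncorrelated with every polynomial in finitely many of $Y_{-1},Y_{-2},\dots$. Equivalently, no closed-loop Volterra predictor of $Y_0^k$ has smaller mean squared error than its mean. Following Das et al., put
$$
R_m(v)=\mathbb E\{Y_0-v(Y_{-1},\dots,Y_{-m})\}^2,\qquad 
R(f^\star)=\mathbb E\{Y_0-\mathbb E[Y_0\mid Y_{-1},Y_{-2},\dots]\}^2 .
$$

**Lemma 2.1 (Whiteness and Volterra risk).** *Let $\{Y_t\}$ be stationary with marginal moments $s$. If $Y_0,\dots,Y_0^k$ are polynomially unpredictable, then (2.1) holds for polynomials of degree at most $k$. The series is $s$-white if and only if every power of $Y_0$ is polynomially unpredictable. In that case, for every $m$ and every polynomial $v$,*
$$
R_m(v)=\operatorname{Var}(Y_0)+\mathbb E\{v(Y_{-1},\dots,Y_{-m})-s_1\}^2. \tag{2.2}
$$

*Proof.* For the first assertion, factor out $p_n(Y_n)$ and use induction on $n$. Conversely, (2.1) makes each power of $Y_0$ uncorrelated with each monomial in the past. Expanding the square gives (2.2). ∎

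By (2.2), a fitted Volterra predictor of an $s$-white series has population risk at least $\operatorname{Var}(Y_0)$, however its memory, degree and penalty are chosen. A deterministic series has $R(f^\star)=0$.

### 2.2 Results from the moment problem and ergodic theory

Define the reciprocal Christoffel functions
$$
K_k(x)=\sup\{p(x)^2:\deg p\le k,\ L(p^2)\le1\},\qquad K(x)=\sup_kK_k(x).
$$
In particular, $K_1(x)=1+(x-s_1)^2/(s_2-s_1^2)$. We use the following classical facts; see Akhiezer (1965, Chapters 2–3) and Simon (1998).

- **(M1)** A linear functional on polynomials that equals one at $1$ and is nonnegative on squares is represented by a probability measure (Hamburger).
- **(M2)** If $s$ is indeterminate, there is $A<\infty$ such that $|p(z)|^2\le Ae^{|z|}L(p^2)$ for every polynomial $p$ and every $z\in\mathbb C$ (M. Riesz).
- **(M3)** If $s$ is indeterminate, exactly one law $\nu_0\in\mathcal M(s)$ has mass at least $1/K(0)$ at zero. It is discrete and gives each of its atoms $x$ the mass $1/K(x)$. Thus $H(\nu_0)=\int\log K\,d\nu_0$, which is finite by (M2).

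We also use four results from ergodic theory.

- **(E1)** For every $\delta>0$, an ergodic system is isomorphic to the product of a Bernoulli shift and a system with entropy below $\delta$ (Austin, 2018).
- **(E2)** Bernoulli shifts with the same entropy, finite or infinite, are isomorphic (Ornstein, 1974).
- **(E3)** A stationary irreducible aperiodic Markov chain on a countable state space is isomorphic to a Bernoulli shift. Indeed, its finite coarsenings are weak Bernoulli, hence Bernoulli (Friedman and Ornstein, 1970), and increasing unions of Bernoulli factors are Bernoulli (Ornstein, 1974).
- **(E4)** If $S$ is ergodic and $\nu$ is a discrete law with $H(\nu)\le h(S)$, then $S$ has an observable whose values are independent with law $\nu$ (Sinai, 1964).

## 3 Moment-preserving rounding

Suppose that each observation of an $s$-white series is replaced, independently with probability $\varepsilon$, by an independent draw from a law in $\mathcal M(s)$. The result is again $s$-white. The next proposition reproduces the moments of this operation exactly, with output in any prescribed translate of $\mathbb D$. The same source of randomness serves all inputs and all translates.

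**Proposition 3.1 (Rounding).** *Let $s$ be indeterminate. There is $H_0<\infty$ such that the following holds for every $0<\varepsilon\le1$. There exist a countably valued variable $B$, a Borel map $\rho$ with values in $\mathbb D$ and a constant $C_\varepsilon$ such that*
$$
H(B)\le\eta(\varepsilon):=-\varepsilon\log\varepsilon-(1-\varepsilon)\log(1-\varepsilon)+\varepsilon H_0,
$$
*and, for all $y\in\mathbb R$, all $c\in[0,1]$ and all polynomials $p$,*
$$
\mathbb E\,p\{c+\rho(y,c,B)\}=(1-\varepsilon)p(y)+\varepsilon L(p), \tag{3.1}
$$
$$
\mathbb E\,\ell\{\rho(y,c,B)\}\le C_\varepsilon(1+|y|). \tag{3.2}
$$

The proof is in Appendix A. Write $\widetilde p(y)$ for the right-hand side of (3.1). This is a polynomial with $L(\widetilde p)=L(p)$, and it does not depend on $c$. We may therefore store information in $c$ without changing any moment. The next lemma stores the entire future there.

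Let $S_0$ be a system on a space $Z$. Let $\{B_t\}$ be independent copies of $B$, independent of the point $z\in Z$, and let $S_B$ be their shift. On the product system $S_0\times S_B$, put
$$
e_t=(S_0^tz,B_{t+1},B_{t+2},\dots).
$$

**Lemma 3.2 (Deterministic extension).** *There is a Borel function $c(e)\in[0,1]$ with the following property. Let $Y_t=\psi(e_t,B_t)$, where $\psi$ is Borel and $\psi(e,b)\in c(e)+\mathbb D$. Then $\{Y_t\}$ is a generating deterministic observable of $S_0\times S_B$.*

*Suppose also that $Y_0$ has all moments finite and that, for every polynomial $p$, $\mathbb E[p(Y_0)\mid e_0]$ is a function $p^\sharp(z)$ of $z$ alone. Then*
$$
\mathbb E\prod_{t=1}^np_t(Y_t)=\mathbb E\prod_{t=1}^np_t^\sharp(S_0^tz). \tag{3.3}
$$

*Proof.* The space of values of $e$ is standard Borel, so it embeds in $\{0,1\}^{\mathbb N}$. Define the binary expansion of $c(e)$ by putting zeros in all odd places and writing each bit of $e$ in infinitely many even places. Adding a dyadic rational changes only finitely many digits of the fractional part. Hence $(e,d)\mapsto c(e)+d$ is injective on pairs with $d\in\mathbb D$. It has a Borel inverse by the Lusin–Souslin theorem (Kechris, 1995, Section 15).

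Thus $Y_t$ determines $e_t$. In turn, $e_t$ determines $(e_{t+1},B_{t+1})$ and hence $Y_{t+1}$. Together, the $e_t$ determine $z$ and all the $B_t$, so the observable is generating.

For (3.3), note that $Y_{t+1},\dots,Y_n$ and $z$ are functions of $e_t$, which is independent of $B_t$. Integrate successively over $B_1,B_2,\dots,B_n$. Step $t$ replaces $p_t(Y_t)$ by $p_t^\sharp(S_0^tz)$. The product is integrable by Hölder's inequality, so Fubini's theorem applies. ∎

## 4 Theoretical results

We first show that whiteness requires entropy, even when the moments do not determine the law.

**Theorem 4.1 (Entropy bound).** *Let $\{Y_t\}$ be an observable of $S$ with marginal moments $s$. If $Y_0,\dots,Y_0^{2k}$ are polynomially unpredictable for some $k\ge1$, then*
$$
h(S)\ge\mathbb E\log K_k(Y_0)\ge\frac1{1+\kappa},\qquad 
\kappa=\frac{\mathbb E(Y_0-s_1)^4}{\{\operatorname{Var}(Y_0)\}^2}.
$$
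*If the series is $s$-white, then $h(S)\ge\mathbb E\log K(Y_0)$.*

*Proof.* Take polynomials $p_1=1,p_2,\dots,p_r$ of degree at most $k$ with $L(p_i^2)\le1$. Put $M(y)=\max_ip_i(y)^2\ge1$. Let $\xi_t$ be the least index attaining the maximum at $Y_t$, and let $\pi_n$ be the law of $(\xi_1,\dots,\xi_n)$. By Lemma 2.1,
$$
\mathbb E\Big[\pi_n(\xi_1,\dots,\xi_n)\prod_{t=1}^nM(Y_t)\Big]
\le\sum_{i_1,\dots,i_n}\pi_n(i_1,\dots,i_n)\,\mathbb E\prod_{t=1}^np_{i_t}(Y_t)^2\le1 .
$$
Jensen's inequality gives $H(\xi_1,\dots,\xi_n)\ge n\,\mathbb E\log M(Y_0)$, so $h(S)\ge\mathbb E\log M(Y_0)$. Let the family increase to a dense subset of the admissible polynomials. Monotone convergence gives the bound with $K_k$, and then the bound with $K$.

Let $U$ be $Y_0$ standardised to mean zero and variance one. By the Cauchy–Schwarz inequality,
$$
\mathbb E\log K_1(Y_0)=\mathbb E\log(1+U^2)\ge\mathbb E\frac{U^2}{1+U^2}\ge\frac{(\mathbb EU^2)^2}{\mathbb E\{U^2(1+U^2)\}}=\frac1{1+\kappa}. \qquad ∎
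$$

Let $H_n(s)$ be the infimum of $H(V_1,\dots,V_n)$ over countably valued random vectors whose joint moments are those of $n$ independent variables with moments $s$. Define
$$
h_*(s)=\inf_{n\ge1}\frac{H_n(s)}n. \tag{4.1}
$$
Our main result identifies this number as the threshold.

**Theorem 4.2 (Entropy threshold).** *Let $s$ be indeterminate.*

*(i) If $h(S)<h_*(s)$, then $S$ has no $s$-white observable.*

*(ii) If $S$ is ergodic and $h(S)>h_*(s)$, then $S$ has an $s$-white observable that is generating and deterministic. For this observable,*
$$
R(f^\star)=0,\qquad \inf_{m\ge1}\ \inf_{v\text{ polynomial}}R_m(v)=\operatorname{Var}(Y_0)>0 .
$$

*(iii) The threshold satisfies*
$$
\frac1{1+\kappa}\le\inf_{\nu\in\mathcal M(s)}\int\log K\,d\nu\le h_*(s)\le H_1(s)<\infty .
$$

The proof is in Appendix B. Proposition 3.1 is used in both directions. It makes an arbitrary white observable discrete in (i), and deterministic in (ii).

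**Remark 4.3 (Indeterminacy is necessary).** A law on $\mathbb R^n$ with determinate marginals is determined by its moments (Petersen, 1982). If $s$ is determinate, every $s$-white series is therefore independent, and none is deterministic. In that case (4.1) is the entropy of the unique law with moments $s$, taken to be infinite if the law is not discrete. This is the threshold in Sinai's theorem.

Allowing the moment sequence to vary gives a characterisation of positive entropy.

**Corollary 4.4 (Chaos and polynomial unpredictability).** *For an ergodic system $S$, the following are equivalent.*

*(a) $h(S)>0$.*

*(b) $S$ has a generating deterministic observable whose joint moments are those of independent, identically distributed, nondegenerate lognormal variables.*

*(c) $S$ has a nonconstant observable, with all moments finite, for which $Y_0$ and $Y_0^2$ are polynomially unpredictable.*

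*Proof.* Let $s_k=e^{k^2\sigma^2/2}$ with $\sigma>0$. For $u\in[0,1)$, consider the law with
$$
\text{mass proportional to } e^{-\sigma^2(j+u)^2/2}\text{ at }e^{\sigma^2(j+u)},\qquad j\in\mathbb Z. \tag{4.2}
$$
Completing the square shows that it has moments $s$ (Leipnik, 1981), so $s$ is indeterminate. For $u=0$, its entropy tends to zero as $\sigma\to\infty$. If (a) holds, then $h_*(s)\le H_1(s)<h(S)$ for large $\sigma$, and Theorem 4.2 gives (b). Lemma 2.1 shows that (b) implies (c). Theorem 4.1 with $k=1$ shows that (c) implies (a). ∎

The square is essential in (c). Forecasts of the level alone can miss even nonchaotic dynamics.

**Proposition 4.5 (Level forecasts are not sufficient).** *There is an ergodic stationary series with zero entropy, positive variance and all moments finite for which $Y_0$ is polynomially unpredictable. It satisfies $R(f^\star)=0$.*

The proof is in Appendix D.

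### 4.1 Evaluation of the threshold

The bounds in Theorem 4.2(iii) determine $h_*$ when $K$ has a suitable product form. The critical case can then be settled as well. Section 5.2 gives a family satisfying the hypothesis.

**Theorem 4.6 (Exact threshold).** *Let $s$ be indeterminate with vanishing odd moments, and suppose that*
$$
K(x)=K(0)\prod_{j\ge1}\big(1+x^2/r_j^2\big),\qquad r_j>0. \tag{4.3}
$$
*Then $h_*(s)=H(\nu_0)$, with $\nu_0$ as in (M3). An ergodic system $S$ has an $s$-white observable if and only if $h(S)\ge H(\nu_0)$. It has a deterministic $s$-white observable if and only if $h(S)>H(\nu_0)$.*

The proof is in Appendix C.

### 4.2 Signals observed with noise

The construction also applies to polyspectra that are not flat.

**Theorem 4.7 (Deterministic version of a noisy signal).** *Let $\{X_t\}$ be stationary with all moments finite. Let $\{E_t\}$ be independent and identically distributed, independent of $\{X_t\}$, with indeterminate moments $s$. There are a Borel map $g$ and a stationary series with $Y_{t+1}=g(Y_t)$ whose joint moments of every order equal those of $\{X_t+E_t\}$. It can be chosen ergodic if $\{X_t\}$ is ergodic.*

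*Proof.* Let $S_0$ be the shift of $\{X_t\}$, and take $\varepsilon=1$ in Proposition 3.1. Let $c_t'$ be the fractional part of $c(e_t)-X_t$, and put
$$
Y_t=X_t+c_t'+\rho(0,c_t',B_t)\in c(e_t)+\mathbb D .
$$
By (3.1), $\mathbb E[p(Y_t)\mid e_t]=L\{p(X_t+\cdot)\}$. In particular, all moments of $Y_t$ are finite. Lemma 3.2 shows that the series is deterministic and that
$$
\mathbb E\prod_tp_t(Y_t)=\mathbb E\prod_tL\{p_t(X_t+\cdot)\}=\mathbb E\prod_tp_t(X_t+E_t).
$$
The product of an ergodic system and a Bernoulli shift is ergodic. ∎

Rescaling preserves indeterminacy, so the noise variance may be arbitrarily small. Table 1 collects the conclusions for white moments.

**Table 1.** White observables of an ergodic system $S$.

| Moment sequence | Entropy | Conclusion |
|---|---|---|
| Determinate | Any | Every $s$-white observable is an independent sequence |
| Indeterminate | $h(S)<h_*$ | No $s$-white observable exists |
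| Indeterminate | $h(S)>h_*$ | A generating deterministic $s$-white observable exists |
| As in Theorem 4.6 | $h(S)=h_*$ | An $s$-white observable exists, but no deterministic one |

## 5 Examples

### 5.1 An explicit map with lognormal marginal

Let $\Phi$ be the standard normal distribution function. The fractional part of a standard normal variable has distribution function $\Psi(u)=\sum_{j\in\mathbb Z}\{\Phi(j+u)-\Phi(j)\}$. For $\log y\notin\mathbb Z$, define the piecewise analytic map
$$
g(y)=\exp\big[\Phi^{-1}\{\Psi(\log y-\lfloor\log y\rfloor)\}\big].
$$
It preserves the standard lognormal law, so there is a stationary series with this marginal and $Y_{t+1}=g(Y_t)$.

The values after time $t$ carry exactly the same information as the fractional part $u$ of $\log Y_t$. Given these values, $Y_t$ has the law (4.2) with $\sigma=1$, whose moments do not depend on $u$. Factoring out the earliest term repeatedly proves (2.1). On the marginal used by Das et al., the excess risk of the best Volterra predictor can therefore equal the whole variance $e(e-1)$.

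### 5.2 A symmetric analogue of the lognormal law

For $\sigma>0$, let $s$ be the moments of the density
$$
w_\sigma(x)=\frac{e^{-\sigma^2/2}}{\sigma\sqrt{2\pi}}\exp\Big\{-\frac{(\operatorname{arsinh}x)^2}{2\sigma^2}\Big\},\qquad x\in\mathbb R,
$$
and put $q=e^{-4\sigma^2}$. This is a weight for the $q^{-1}$-Hermite polynomials (Atakishiyev, Frank and Wolf, 1994). Ismail and Masson (1994) showed that their moment problem is indeterminate, and found its Poisson kernel and extremal measures. Their formulas give
$$
K(x)=\prod_{j\ge1}(1-q^j)\big\{(1+q^j)^2+4q^jx^2\big\},
$$
and show that $\nu_0$ has masses
$$
\pi_n=\frac{e^{-8\sigma^2n^2}\cosh(4\sigma^2n)}{\sum_{j\in\mathbb Z}e^{-8\sigma^2j^2}\cosh(4\sigma^2j)}
\quad\text{at the points }\sinh(4\sigma^2n),\quad n\in\mathbb Z .
$$
Condition (4.3) holds, and Theorem 4.6 yields
$$
h_*(s)=-\sum_{n\in\mathbb Z}\pi_n\log\pi_n .
$$

For $\sigma=1/2$, this is approximately $0.823$. The baker's map has entropy $\log2\approx0.693$, so none of its observables is $s$-white. Arnold's cat map has entropy $\log\{(3+\sqrt5)/2\}\approx0.962$. It is therefore isomorphic to a scalar recursion with all the joint moments of an independent sample from $w_{1/2}$.

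## 6 Discussion

Under the Carleman condition, the joint moments determine a stationary series and Volterra prediction recovers its predictable part. For an indeterminate moment sequence, flat polyspectra of all orders impose a positive lower bound on the entropy. Above that bound they place no further restriction on an ergodic system, and they do not exclude perfect one-step prediction. Failure of every polynomial forecast is thus not, on its own, evidence of randomness.

There are three limitations. The observables in Theorems 4.2 and 4.7 are only Borel, although Section 5.1 shows that the phenomenon also occurs for a piecewise analytic map. These theorems prescribe moments rather than a particular marginal law. Outside the class of Theorem 4.6, we have not decided the critical case $h(S)=h_*(s)$, or whether $h_*(s)=H_1(s)$.

## Appendix

Appendix A constructs the rounding map. Appendices B and C prove the threshold theorems, and Appendix D constructs the zero-entropy example.

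## A Proof of Proposition 3.1

Cauchy's estimate on unit circles, applied to $p^2$, and (M2) give
$$
|p(x)^2-p(x')^2|\le Ae^{|x|+2}\,|x-x'|\,L(p^2)\qquad\text{for } |x-x'|\le1 .
$$
Fix an integer $N_0\ge0$ with $2^{N_0}\ge Ae^2$. For an integer $j\ge0$ and $c\in[0,1]$, define
$$
[x]_{j,c}=c+2^{-N}\lfloor2^N(x-c)\rfloor,\qquad N=j+N_0+\lceil2|x|\rceil .
$$
This point lies in $c+\mathbb D$, within $2^{-N}$ of $x$. Consequently,
$$
|p(x)^2-p([x]_{j,c})^2|\le2^{-j}L(p^2),\qquad 
\ell([x]_{j,c}-c)\le j+N_0+3+2|x| . \tag{A.1}
$$

**Lemma A.1 (Dyadic representation).** *There is a constant $C$, depending only on $s$, with the following property. Let $L'$ be a linear functional with $L'(1)=1$ and $|L'(p^2)-L(p^2)|\le\frac12L(p^2)$ for all $p$. For every $c\in[0,1]$, there is a probability vector $\nu$ on $\mathbb D$, with all moments finite, such that*
$$
\sum_d\nu(d)\,p(c+d)=L'(p)\ \text{ for all }p,\qquad\sum_d\nu(d)\,\ell(d)^2\le C. \tag{A.2}
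$$

*Proof.* Starting from $L_1=L'$, we construct functionals with
$$
L_j(1)=1,\qquad|L_j(p^2)-L(p^2)|\le(1-2^{-j})L(p^2). \tag{A.3}
$$
Such an $L_j$ is nonnegative on squares, so (M1) provides a representing law $\mu_j$. Let $\mu_j'$ be its image under $x\mapsto[x]_{j+1,c}$, and set
$$
L_{j+1}(p)=2L_j(p)-\int p\,d\mu_j' .
$$
Then $L_{j+1}(1)=1$. By (A.1), $|L_{j+1}(p^2)-L_j(p^2)|\le2^{-j-1}L(p^2)$, so (A.3) holds at $j+1$.

Iteration gives
$$
L'(p^2)=\sum_{j=1}^J2^{-j}\int p^2\,d\mu_j'+2^{-J}L_{J+1}(p^2).
$$
The last term tends to zero by (A.3). Since squares span the polynomials, $L'$ is represented by the law $\sum_j2^{-j}\mu_j'$ on $c+\mathbb D$. Let $\nu$ be its translate by $-c$. By (A.1) and $\int x^2d\mu_j\le2s_2$,
$$
\sum_d\nu(d)\ell(d)^2\le\sum_{j\ge1}2^{-j}\{2(j+N_0+4)^2+16s_2\}=:C. \qquad ∎
$$

**Lemma A.2 (A common source).** *For every $C<\infty$ there is a countably valued variable $B'$ with $H(B')<\infty$ such that every probability vector $\nu$ on $\mathbb D$ with $\sum_d\nu(d)\ell(d)^2\le C$ is the law of a function of $B'$. The function can be chosen Borel in $\nu$.*

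*Proof.* Split each mass $\nu(d)$ into pieces of size $2^{-i}$ according to its binary expansion, using the terminating expansion when there is one. Lay all pieces along $[0,1)$ in order of decreasing size, breaking ties by a fixed enumeration of $\mathbb D$. Each piece is then a dyadic interval, labelled by its $d$, and the pieces fill $[0,1)$.

For $i\ge1$, the pieces of size at least $2^{-i}$ fill an interval $[0,1-\tau_i)$. By (1.1) with $k=\lfloor i/4\rfloor$ and Markov's inequality,
$$
\tau_i\le\sum_d\min\{\nu(d),2^{-i}\}\le2^{-i/4}+16C/i^2 .
$$
Put $u_0=0$, and let $u_i$ be the largest multiple of $2^{-i}$ not exceeding $\max\{0,\,1-2^{-i/4}-16C/i^2\}$. Then $u_i\uparrow1$. Divide each $[u_{i-1},u_i)$ into dyadic intervals of length $2^{-i}$.

The resulting partition does not depend on $\nu$. Each of its intervals of length $2^{-i}$ lies in $[0,1-\tau_i)$, and hence inside a single labelled piece. Let $B'$ be the interval containing a uniform random point. The label of the piece containing $B'$ has law $\nu$ and is Borel in $\nu$. Finally,
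$$
H(B')=(\log2)\sum_{i\ge1}i(u_i-u_{i-1})=(\log2)\sum_{i\ge0}(1-u_i)<\infty. \qquad ∎
$$

*Proof of Proposition 3.1.* Take $C$ from Lemma A.1 and $B'$ from Lemma A.2, and put $H_0=H(B')$. Choose $j$ with $2^{-j}\le\varepsilon/2$. Given $(y,c)$, set $y'=[y]_{j,c}$ and
$$
L'(p)=L(p)+\frac{1-\varepsilon}{\varepsilon}\{p(y)-p(y')\}.
$$
By (A.1), Lemma A.1 applies to $L'$.

The probability vectors satisfying (A.2) form a nonempty compact set in total variation. Indeed, the second condition gives tightness and passes to limits by Fatou's lemma. The first passes to limits because the fixed higher moments give uniform integrability. The set of admissible triples $(y,c,\nu)$ is Borel. The Arsenin–Kunugui theorem (Kechris, 1995, Theorem 18.18) therefore provides a Borel choice $\nu_{y,c}$.

Let $B$ equal an extra symbol $0$ with probability $1-\varepsilon$, and otherwise be distributed as $B'$. Then $H(B)=\eta(\varepsilon)$. Put $\rho(y,c,0)=y'-c$, and on the other symbols use the function of Lemma A.2 for $\nu_{y,c}$. The left-hand side of (3.1) equals
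$$
(1-\varepsilon)p(y')+\varepsilon L'(p)=(1-\varepsilon)p(y)+\varepsilon L(p).
$$
The bound (3.2) follows from (A.1) and (A.2). ∎

## B Proof of Theorem 4.2

Taking $\varepsilon=1$ in Proposition 3.1 gives a variable $V'=\rho(0,0,B)$ with moments $s$ and finite entropy. Hence $h_*\le H_1<\infty$.

### B.1 Proof of part (i)

Suppose that $\{Y_t\}$ is an $s$-white observable of $S$, and fix $\varepsilon\in(0,1)$. On $S\times S_B$, define $V_t=\rho(Y_t,0,B_t)$. By (3.1), all moments of $V_t$ are finite and
$$
\mathbb E\prod_tp_t(V_t)=\mathbb E\prod_t\widetilde p_t(Y_t)=\prod_tL(\widetilde p_t)=\prod_tL(p_t).
$$
Thus $\{V_t\}$ is $s$-white and countably valued. By (3.2), $\mathbb E\ell(V_0)<\infty$. A positive integer variable with finite mean has finite entropy, so (1.1) gives
$$
H(V_0)\le H\{\ell(V_0)\}+(\log 8)\,\mathbb E\ell(V_0)<\infty .
$$
The entropy rate of a partition with finite entropy is at most the entropy of the system. Therefore
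$$
h_*\le\lim_{n\to\infty}\frac{H(V_1,\dots,V_n)}n\le h(S\times S_B)\le h(S)+\eta(\varepsilon).
$$
Letting $\varepsilon\downarrow0$ proves $h(S)\ge h_*$.

### B.2 Proof of part (ii)

We first construct a white Bernoulli source with entropy below $h(S)$. By (4.1), there are $n$ and an admissible vector $\boldsymbol V\in\mathbb R^n$ with $H(\boldsymbol V)/n<h(S)$. For $0<\delta<1$, let $\pi$ be the law of a random word that is a copy of $\boldsymbol V$ with probability $1-\delta$ and a copy of the single letter $V'$ otherwise. Its mean length is $\bar n=(1-\delta)n+\delta$.

Consider the Markov chain on pairs $(w,i)$, where $\pi(w)>0$ and $i$ is a position in $w$. The chain moves along the current word, and at its end starts an independent word with law $\pi$. It is irreducible, with stationary probabilities $\pi(w)/\bar n$. It is aperiodic because a one-letter word can follow itself. Let $S_\pi$ be its stationary shift. By (E3), this is a Bernoulli system, and
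$$
h(S_\pi)=H(\pi)/\bar n\le
\frac{-\delta\log\delta-(1-\delta)\log(1-\delta)+(1-\delta)H(\boldsymbol V)+\delta H(V')}{(1-\delta)n+\delta}.
$$

Let $W_t$ be the letter read at time $t$. Given the times at which words begin, the words are independent, and each has the joint moments of independent variables with moments $s$. Hence $\{W_t\}$ is $s$-white.

Choose $\delta$ and $\varepsilon$ so small that $h(S_\pi)+\eta(\varepsilon)<h(S)$, and take $B$ and $\rho$ for this $\varepsilon$. By (E1), $S$ has a Bernoulli direct factor with entropy greater than $h(S_\pi)+H(B)$. By (E2), that factor is isomorphic to the product of $S_\pi$, $S_B$ and a further Bernoulli shift. Thus $S$ is isomorphic to $S_0\times S_B$, where $S_0$ carries the observable $\{W_t\}$.

On this product define
$$
Y_t=c(e_t)+\rho\{W_t,c(e_t),B_t\}.
$$
By (3.1), $\mathbb E[p(Y_t)\mid e_t]=\widetilde p(W_t)$, so all moments of $Y_t$ are finite. Lemma 3.2 shows that $\{Y_t\}$ is generating and deterministic, and that
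$$
\mathbb E\prod_tp_t(Y_t)=\mathbb E\prod_t\widetilde p_t(W_t)=\prod_tL(p_t).
$$
The statements about risk follow from (2.2).

### B.3 Proof of part (iii)

For any $h>h_*$, part (ii) gives an $s$-white observable of a Bernoulli shift with entropy $h$. Theorem 4.1 then gives $h\ge\inf_{\nu\in\mathcal M(s)}\int\log K\,d\nu$. Let $h\downarrow h_*$. The last calculation in the proof of Theorem 4.1 bounds each of these integrals below by $1/(1+\kappa)$. ∎

## C Proof of Theorem 4.6

We first prove that
$$
\int\log K\,d\nu\ge H(\nu_0)\quad\text{for all }\nu\in\mathcal M(s),\text{ with equality only for }\nu=\nu_0. \tag{C.1}
$$
The argument uses the classical Chebyshev–Markov method of one-sided interpolation.

Let $\gamma_n$ be the Gaussian quadrature rule for $L$ with $2n+1$ nodes. It is symmetric, is exact up to degree $4n+1$, and has mass $1/K_{2n}(0)$ at zero. The sequence is tight, and each weak limit belongs to $\mathcal M(s)$ and has mass at least $1/K(0)$ at zero. By (M3), $\gamma_n\to\nu_0$ weakly.

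For $a>0$, put $\varphi_a(u)=u/(a^2+u)$. Let $u_1,\dots,u_n$ be the squares of the positive nodes of $\gamma_n$. Let $P$ be the polynomial of degree at most $2n$ that matches $\varphi_a$ at zero and matches its value and derivative at each $u_i$. For $u\ge0$ there is $\zeta\ge0$ such that
$$
\varphi_a(u)-P(u)=\frac{\varphi_a^{(2n+1)}(\zeta)}{(2n+1)!}\,u\prod_{i=1}^n(u-u_i)^2\ge0,
$$
since the odd derivatives of $\varphi_a$ are positive. For $\nu\in\mathcal M(s)$, it follows that
$$
\int\varphi_a(x^2)\,d\nu\ge\int P(x^2)\,d\nu=\int P(x^2)\,d\gamma_n=\int\varphi_a(x^2)\,d\gamma_n .
$$
Letting $n\to\infty$ gives
$$
\int\varphi_a(x^2)\,d\nu\ge\int\varphi_a(x^2)\,d\nu_0. \tag{C.2}
$$

Now $\log(1+x^2/r^2)=\int_r^\infty2\varphi_a(x^2)\,da/a$. Together with (4.3) and (M3), this proves the inequality in (C.1). Both sides are finite by (M2).

Equality forces equality in (C.2) for almost every $a>r_1$. By uniqueness of the Stieltjes transform, $x^2$ then has the same law under $\nu$ and $\nu_0$. In particular $\nu(\{0\})=1/K(0)$, so $\nu=\nu_0$ by (M3). This proves (C.1).

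Theorem 4.2(iii) now gives $H(\nu_0)\le h_*\le H_1\le H(\nu_0)$. The criterion for an $s$-white observable follows from Theorem 4.2(i) and (E4). A deterministic one exists above the threshold by Theorem 4.2(ii).

Suppose finally that $h(S)=H(\nu_0)$ and that $\{Y_t\}$ is $s$-white and deterministic. By Theorem 4.1 and (C.1), its marginal is $\nu_0$. Then $H(Y_1,\dots,Y_n)=H(Y_1)<\infty$ for every $n$, so the shift of $\{Y_t\}$ has zero entropy. This contradicts Theorem 4.1 applied to that shift. ∎

## D Proof of Proposition 4.5

Let $\mathcal P$ be the set of stationary laws with all moments finite such that $\mathbb E\{Y_0v(Y_{-1},\dots,Y_{-m})\}=0$ for every $m$ and every polynomial $v$. Give it the topology of weak convergence together with convergence of each $\mathbb EY_0^{2k}$. By uniform integrability, $\mathcal P$ embeds as a closed subset of the product of the space of laws on $\mathbb R^{\mathbb Z}$ with $\mathbb R^{\mathbb N}$. Hence it is Polish.

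### D.1 Ergodic laws with small entropy are dense

Fix a law in $\mathcal P$ and a neighbourhood specified by the marginal moments up to order $2k$ and by $r$ bounded continuous functions of $m$ consecutive coordinates. For large $N$, let $\mathcal C$ be the set of monomials in $x_1,\dots,x_N$ whose last occurring variable has exponent one. The law of $(Y_1,\dots,Y_N)$ integrates each member of $\mathcal C$ to zero.

By the Richter–Tchakaloff theorem (see Bayer and Teichmann, 2006), there is a law $\lambda_1$ with at most $(N+1)^{2k}+r$ atoms that has the same moments up to degree $2k$. It can also be required to give the same expectation to the sum of each of the $r$ test functions along the block.

We correct the higher moments by adding small distant atoms, following the idea of Boas (1939). Suppose that $j>2k$ and that the current measure annihilates the members of $\mathcal C$ of degree below $j$. Choose a finitely supported signed measure $\tau$ whose moments of degree below $j$ vanish and whose moments of degree $j$ are the negatives of the current ones. Let $\tau_R$ be $R^{-j}$ times its image under $\boldsymbol x\mapsto R\boldsymbol x$.

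Add $\tau_R$ together with the images of $|\tau_R|$ under all $2^N$ coordinate sign changes. The added measure is positive, and its symmetrised part annihilates $\mathcal C$. The new measure therefore annihilates $\mathcal C$ up to degree $j$.

Fix $\delta>0$, and take $R$ so large that the added measure satisfies two bounds: its integral of $(1+\|\boldsymbol x\|_2)^{j-1}$, and the sum of $-a\log a$ over its masses $a$, are both below $\delta2^{-j}$. After all steps, normalise the resulting measure to a law $\lambda$. It has all moments finite and annihilates $\mathcal C$. By subadditivity of $-a\log a$,
$$
H(\lambda)\le\log\{(N+1)^{2k}+r\}+2\delta .
$$

Concatenate independent blocks with law $\lambda$, with a uniformly distributed phase. This gives an ergodic law in $\mathcal P$ with entropy at most $H(\lambda)/N$. The quantities defining the neighbourhood change by $O(m/N+\delta)$. Taking $N$ large and $\delta$ small proves the claim.

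### D.2 Completion of the proof

Let $\xi_{j,u}$ be the finite partition of $\mathbb R$ with cut points $u+i2^{-j}$, $|i|\le4^j$. Define
$$
F_j=\inf_N\frac1N\int_0^1H\{\xi_{j,u}(Y_1),\dots,\xi_{j,u}(Y_N)\}\,du .
$$
Each integral is continuous on $\mathcal P$, because for almost every $u$ no cut point is an atom of $Y_0$. Thus $F_j$ is upper semicontinuous. By subadditivity and bounded convergence, it is the average over $u$ of the entropy rate of $\xi_{j,u}$.

By Section D.1, every set $\{F_j<1/i\}$ is open and dense. The ergodic laws form a $G_\delta$ set, which is dense for the same reason. By Baire's theorem, the intersection of all these sets meets the open set $\{\mathbb EY_0^2>0\}$. This open set is nonempty, since it contains the law of independent standard normal variables.

Take a law in the intersection. For almost every $u$, all the partitions $\xi_{j,u}$ have entropy rate zero. They increase with $j$ and separate points, so the series has zero entropy. Moreover, each $\xi_{j,u}(Y_0)$ is measurable with respect to the past. The same is then true of $Y_0$, and $R(f^\star)=0$. ∎
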